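# Passes are rounds: a characterization of multiple pass streaming algorithms for learning mixtures of distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize what can be learned in $\ell$ passes over independent samples that are placed in *arbitrary order*. Consider mixtures with bounded densities, to be learned to error $\epsilon$ from polynomially many samples. We prove that $\ell$ passes with memory $\epsilon^{-2+\gamma}$ suffice, for some $\gamma>0$, if and only if $\ell$ rounds of polynomially many statistical queries suffice. In that case memory polylogarithmic in $1/\epsilon$ is enough, again with exactly $\ell$ passes. Thus a gradual memory-pass trade-off such as $\epsilon^{-2/\ell}$ is never optimal.

Passes nevertheless matter. Each additional pass allows new families of mixtures of rectangles to be learned. For mixtures of rectangles whose sides are $[0,1]$ or $[0,1/2)$, the number of passes needed is $\Theta(\log\log(n/\epsilon)/\log\log\log(n/\epsilon))$, where $n$ is the size of the problem. In random order, one pass suffices.

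## 1 Introduction

A data set that is too large for main memory is best read from beginning to end, and each such pass is expensive. The order of its records usually reflects how they were collected, so it cannot be trusted to be random. Chang and Kannan [5] made these constraints into a model of learning. Samples from an unknown density $F$ are placed in a stream in **arbitrary order**. Using few passes and little memory, an algorithm must find a function $G$ with $\int|F-G|\le\epsilon$.

They studied mixtures of $k$ uniform distributions in one and two dimensions, and Guha and McGregor [11] improved their bounds. Chang [4] treated rectangles in $\mathbb R^d$, using $2\ell+2$ passes and memory $\tilde O(k^2d^4\epsilon^{-2/\ell}+(4k)^d)$. He proposed these mixtures as the starting point for a theory of learning mixtures from massive data.

Such a theory should say how many passes a given family needs, and how its memory requirement depends on that number. The lower bound in [5] does not settle this, since it concerns a strengthened version of the learning problem. In this paper we answer both questions, for all families that satisfy mild regularity conditions.

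### 1.1 Our results

A *statistical query* [15] asks for the mean of a bounded function, up to a tolerance. An $\ell$ *round* algorithm asks its queries in $\ell$ batches. We call a family *regular* if its densities are polynomially bounded, it has small nets, and it is closed under adding a uniform component (Definition 1). Mixtures of $k$ rectangles in $[0,1]^d$ with density at most $w$, the family of [4], are regular with size $n=k+d+w$.

**Theorem 1** *Fix a regular family and an integer $\ell\ge1$. The following are equivalent.*

*(a) It can be learned in $\ell$ passes from $\mathrm{poly}(n/\epsilon)$ samples with memory $\mathrm{poly}(n)\,\epsilon^{-2+\gamma}$, for some $\gamma>0$.*

*(b) It can be learned in $\ell$ rounds of $\mathrm{poly}(n/\epsilon)$ statistical queries of tolerance $1/\mathrm{poly}(n/\epsilon)$.*

*(c) It can be learned in $\ell$ passes from $\mathrm{poly}(n/\epsilon)$ samples with memory $\mathrm{poly}(n,\log(1/\epsilon))$.*

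The proof also applies when $\ell$ grows, and we use it to find the pass complexity of a basic family. A **corner rectangle** is a product of $d$ intervals, each equal to $[0,1]$ or $[0,1/2)$. Mixtures of these are the simplest case of the scale mixtures of uniform densities studied in statistics [16].

**Theorem 2** *Mixtures of $k$ corner rectangles with density at most $w$ can be learned from $\mathrm{poly}(n/\epsilon)$ samples with memory $\mathrm{poly}(n,\log(1/\epsilon))$ in*
$$O\!\left(\frac{\log\log(n/\epsilon)}{\log\log\log(n/\epsilon)}\right)$$
*passes. Conversely, for every $\gamma>0$, any algorithm with $\mathrm{poly}(n/\epsilon)$ samples and memory $\mathrm{poly}(n)\,\epsilon^{-2+\gamma}$ needs this many passes, up to a constant factor, for infinitely many $(n,\epsilon)$.*

**Theorem 3** *For every $\ell\ge1$, some regular family of mixtures of corner rectangles satisfies (c) with $\ell+1$ passes and fails (a) with $\ell$ passes.*

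#### 1.1.1 Discussion of results

The exponent 2 is sharp. For corner rectangles, one pass with memory $\mathrm{poly}(n,\log(1/\epsilon))/\epsilon^2$ always suffices: store a random subsample and apply the minimum distance estimate [6] to a net. So for their regular subfamilies, the best exponent of $1/\epsilon$ equals 2 until the number of passes reaches the number of query rounds needed, and then it drops to 0.

For fixed $d$, one round learns mixtures of arbitrary rectangles, by querying every cell of a fine grid. Hence one pass does too, much as with histogram sketches [9]. The need for passes arises in high dimension, and it is caused by the order of the stream. In random order, the families of Theorems 2 and 3 need only one pass (Appendix A).

Our simulation (Theorem 6) applies to any statistical task. It covers, for example, classification under a known input distribution with high random label noise.

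The characterization concerns passes, memory and samples. It does not bound running time, and its polynomial overheads are large.

### 1.2 Overview of methods

The main task is to turn an arbitrary randomized streaming algorithm into a query algorithm without adding a round. This is not automatic, because a streaming algorithm may adapt after every sample.

By the minimax theorem we may assume that $F$ is drawn from a known prior. In each round we query the principal components of the current posterior. The successive posterior means give a decomposition
$$F=1+g_1+\dots+g_{\ell+1}.$$
The term $g_p$ is known after $p$ rounds. After only $p-2$ rounds it is *invisible*, meaning that no query is likely to correlate with it.

We dilute $F$ with the uniform density. The samples can then be sorted into $\ell+1$ blocks so that block $p$ carries only the signal $g_p$. We present the blocks in the order $\ell+1,\ell,\dots,1$. What the algorithm learns from one block arrives too late for the block that needs it, so each pass uncovers only one more term.

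The engine of the analysis is a bound showing that a small memory cannot notice an invisible signal, even when it rereads the samples.

#### 1.2.1 Comparison to lower bounds for random order

Raz [20] and Garg, Raz and Tal [8] proved memory-sample lower bounds by truncating posteriors and bounding their $L^2$ norms. Section 4 borrows this method. For parity on $r$ bits with bias $\alpha$, Garg et al. [7] obtained the one pass bound $\Omega(r^2/\alpha)$. It was recently improved to $\Omega(r^2/\alpha^2)$ [22]; see also [23]. Lyu et al. [19] proved bounds for a constant number of passes.

The quadratic threshold is therefore already known for one pass. We need a multiple pass indistinguishability version, which we prove in full. Bounds for random order cannot by themselves give our theorems, since there a single pass simulates many rounds. Our contribution is the exact correspondence between passes and rounds, and its consequences.

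### 1.3 Related work

The closest results connect memory with statistical queries in random order. Steinhardt, Valiant and Wager [21] simulate query algorithms in small memory, and Theorem 5 is a round-preserving relative of their simulation. Gonen, Lovett and Moshkovitz [10] prove an equivalence in a range of parameters. Neither relates passes to rounds.

Turnstile streaming algorithms can be converted into linear sketches [18, 2]. Those reductions depend on deletions, which our streams do not have. Kasiviswanathan et al. [14] relate statistical queries to local privacy, and separate one round from two.

Several of our tools are standard. Ordering a stream against a chain of dependencies is familiar from pass elimination [12]. Invisibility is a spectral form of the statistical query dimension [3]. Randomly shifted rounding is used as in [13]. Section 5.1 starts from the frequent itemset search of [1] and the Fourier approximation of [17].

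### 1.4 Problem Setup

Densities are taken with respect to a known probability space $(\Omega,U)$. For rectangles, $U$ is uniform on $[0,1]^d$. We write $\langle f,\phi\rangle=\int f\phi\,dU$ and $y_+=\max(y,0)$. For $0\le\lambda\le1$, the **dilution** of $F$ is $F^\lambda=1+\lambda(F-1)$.

A streaming algorithm with memory $s\ge1$ has a state in $\{0,1\}^s$. Each update is a measurable function of the state, the current sample, its position, the pass number and the algorithm's coins. The output is a function of the final state and the coins. Computation and coins are not charged.

The stream consists of $N$ independent samples, permuted by a rule that may be randomized and may depend on the target and the samples, but not on the coins. The order is the same in every pass. The algorithm must succeed for every such rule.

In each round, a query algorithm submits at most $q$ functions $\phi:\Omega\to[-1,1]$ and receives each $\langle F,\phi\rangle$ to within a tolerance $t\le1$. It must succeed for every oracle that answers within the tolerance. "Can be learned" means with $L^1$ error $\epsilon$ and probability $1-\delta$, for every fixed $\delta>0$.

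**Definition 1 (regular family)** *A family is a collection of classes of densities, each with a size $n\ge2$. It is regular if, for each class of size $n$:*

1. *its densities are at most $\mathrm{poly}(n)$;*
2. *for every $\epsilon$, it contains an $L^1$ net of radius $\epsilon$ with $2^{\mathrm{poly}(n,\log(1/\epsilon))}$ elements;*
3. *the dilutions of its members all lie in one class of size $\mathrm{poly}(n)$.*

For rectangles, rounding heights and endpoints gives nets of size $(n/\epsilon)^{O(kd)}$, and dilution adds one rectangle.

## 2 Main algorithm: Simulate

### 2.1 Preliminaries

Let $\theta$ be a random index, with law $\mu$ on a finite set $\Theta$.

**Definition 2 (invisibility)** *A random function $g_\theta$ is $\tau$-invisible if $\mathbb E\langle g_\theta,\phi\rangle^2\le\tau^2\|\phi\|_2^2$ for every $\phi\in L^2(U)$.*

**Definition 3 (chain)** *Let $T_0,T_1,\dots,T_{\ell+1}$ be functions of $\theta$, each determining the previous one, with $T_0$ constant and $T_{\ell+1}=\theta$. For $w\ge1$, a $(w,\tau)$-chain for the densities $F_\theta$ is a decomposition $F_\theta=1+\sum_{p=1}^{\ell+1}g_p$ such that:*

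1. *$g_p$ is determined by $T_p$, with $\int g_p\,dU=0$ and $|g_p|\le w$;*
2. *for $p\ge2$, $g_p$ is $\tau$-invisible conditionally on each value of $T_{p-2}$.*

The following theorem is proved in Section 3. Here $c_0$ is a small absolute constant and $0<\delta<1$.

**Theorem 4** *Suppose that $F_\theta$ has a $(w,\tau)$-chain, and that*
$$(\lambda w)^2s\le c_0\delta^7/\ell^{10},\qquad \tau\le\big(c_0\delta/(\ell N)\big)^8.\tag{1}$$
*Then there are a rule for ordering $N$ samples from $F_\theta^\lambda$, and a "synthetic" stream whose law depends on $\theta$ only through $T_\ell$, with the following property. For every $\ell$ pass algorithm with memory $s$, the joint laws of $\theta$ and the output on the two streams are within $\delta/2$ in total variation.*

We also need the easier converse simulation, which is proved in Appendix A.

**Theorem 5** *Suppose that an $\ell$ round algorithm with parameters $q,t$ succeeds with probability at least $\beta$ on a class that has a net of radius $t/(16q)$ and size $M\ge2$. Then an $\ell$ pass algorithm succeeds with probability at least $\beta-\delta$, using $N=O((q/t)^2(\ell\log M+\log(1/\delta)))$ samples and memory $O((\ell+\log N)\log M)$.*

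### 2.2 The Algorithm

A *task* assigns to each $\theta\in\Theta$ a density $F_\theta\le w$ and a set of correct outputs.

**Theorem 6** *Suppose that, for every $\theta$, an $\ell$ pass algorithm with memory $s$ is correct with probability at least $\beta$ on $N$ arbitrarily ordered samples from $F_\theta^\lambda$. If $(\lambda w)^2s\le c_0\delta^7/\ell^{10}$, then some $\ell$ round algorithm that queries $F_\theta$ is correct with probability at least $\beta-\delta$ for every $\theta$. Its parameters satisfy $q,1/t\le(2\ell wN/\delta)^{O(1)}$ and do not depend on $\Theta$.*

**Proof:** First fix a prior $\mu$. Set
$$\tau=\Big(\frac{c_0\delta}{\ell N}\Big)^8,\qquad q=\Big\lceil\frac{4w}{\tau^2}\Big\rceil,\qquad \zeta=\frac{\tau}{2\sqrt q},\qquad t=\frac{\delta\tau\zeta}{8\ell qw}.$$

> **Algorithm Simulate**
>
> 1. Draw independent uniform shifts $u_1,\dots,u_\ell\in[0,1]$.
> 2. For $p=1,\dots,\ell$:
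>    - (a) Form the operator $K\phi=\mathbb E[\langle F_\theta,\phi\rangle F_\theta\mid T_{p-1}]$. Take orthonormal eigenfunctions $\phi_1,\phi_2,\dots$ spanning its eigenspaces with eigenvalue above $\tau^2/4$.
>    - (b) Let $T_p$ consist of $T_{p-1}$ and the integers $\lfloor\langle F_\theta,\phi_i\rangle/\zeta+u_p\rfloor$. Find them in one round of queries.
> 3. From $T_\ell$, generate the synthetic stream of Theorem 4. Run the streaming algorithm on it and return the output.

*The queries.* The operator $K$ is positive semidefinite, and its trace is $\mathbb E[\|F_\theta\|_2^2\mid T_{p-1}]\le w$. So there are at most $q$ functions $\phi_i$. If $\phi_i$ has eigenvalue $\kappa$, then
$$|\phi_i|\le \frac w\kappa\,\mathbb E\big[|\langle F_\theta,\phi_i\rangle|\;\big|\; T_{p-1}\big]\le \frac w{\sqrt\kappa}\le\frac{2w}\tau.$$
One query therefore gives $\langle F_\theta,\phi_i\rangle$ to within $2wt/\tau$.

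Given $\theta$ and the earlier shifts, this determines the corresponding integer except with probability $4wt/(\tau\zeta)$ over $u_p$. Hence, with probability at least $1-\delta/2$, the algorithm finds the true $T_\ell$ for *all* valid oracle answers. If it ever reaches an impossible value, it returns anything.

*The chain.* Fix the shifts, so that each $T_p$ is a function of $\theta$. Put $\bar F_p=\mathbb E[F_\theta\mid T_p]$, and let
$$g_1=\bar F_1-1,\qquad g_{p+1}=\bar F_{p+1}-\bar F_p\quad(1\le p\le\ell).$$
Condition 1 of Definition 3 is immediate.

For condition 2, condition on $T_{p-1}$. Write a unit vector as $\phi=\phi'+\phi''$, where $\phi'$ is its projection onto the span of the $\phi_i$. Given $T_p$, each $\langle F_\theta,\phi_i\rangle$ lies in an interval of length $\zeta$. Thus
$$|\langle F_\theta-\bar F_p,\phi'\rangle|\le\zeta\sqrt q=\tau/2,\qquad \mathbb E\langle F_\theta-\bar F_p,\phi''\rangle^2\le\mathbb E\langle F_\theta,\phi''\rangle^2\le\tau^2/4.$$
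So $F_\theta-\bar F_p$ is $\tau$-invisible given $T_{p-1}$. By Jensen's inequality, so is $g_{p+1}=\mathbb E[F_\theta-\bar F_p\mid T_{p+1}]$.

Theorem 4 now applies. With probability at least $\beta-\delta$ over $\theta\sim\mu$ and its own randomness, **Simulate** is correct for all valid answers.

*Removing the prior.* Say that a deterministic $\ell$ round algorithm with parameters $q,t$ *wins* at $\theta$ if it is correct for all valid answers. By fixing the randomness above, we get for every $\mu$ an algorithm that wins with $\mu$-probability at least $\beta-\delta$. There are finitely many possible winning sets. The minimax theorem gives one distribution over algorithms that wins with this probability at every $\theta$. $\square$

**Proof of Theorem 1:** Theorem 5 shows that (b) implies (c), and (c) clearly implies (a).

Assume (a), and fix a class of size $n$ with density bound $w$. Let $\lambda=(\epsilon/n)^C$ for a large constant $C$. Take the streaming learner for the class containing the dilutions, with error $\lambda\epsilon/2$ and failure probability $\delta/2$. It uses $\mathrm{poly}(n/\epsilon)$ samples, and
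$$(\lambda w)^2s\le\mathrm{poly}(n)\,\lambda^\gamma\epsilon^{-2}.$$
For large $C$, Theorem 6 applies with $\delta/2$ in place of $\delta$, and gives $q,1/t\le\mathrm{poly}(n/\epsilon)$.

Let $\Theta$ index a net of the original class with radius $\min(t,\epsilon)/2$. Call $G$ correct for $\theta$ if $\|G-F_\theta^\lambda\|_1\le\lambda\epsilon/2$. For any target $F$, answers of tolerance $t/2$ are valid answers of tolerance $t$ for its nearest net element $F_\theta$. So with probability $1-\delta$, the function $1+(G-1)/\lambda$ is within $\epsilon/2$ of $F_\theta$, and hence within $\epsilon$ of $F$. $\square$

## 3 An algorithm for ordering the stream

The analysis uses the following bound for a single block. We defer its proof to Section 4. Here $\delta_0$ is a small absolute constant.

**Theorem 7** *Let $g_\theta$ be $\tau$-invisible, with $|g_\theta|\le1$ and $\int g_\theta\,dU=0$. Let $P_0=U^N$, and let $P_\theta$ be the law of $N$ independent samples from $1+\alpha g_\theta$, where $\alpha\ge0$. Suppose that*
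$$0<\delta\le\delta_0,\qquad S\ge1,\qquad \alpha^2S\le\delta^7,\qquad \tau\le R^{-8},\quad\text{where }R=(N+1)/\delta.$$
*Partition $\Omega^N$ into at most $2^S$ sets $A$, each recognized by a deterministic one pass algorithm with memory $S$. Then*
$$\sum_A\mathbb E_\theta\big(P_0(A)-P_\theta(A)\big)_+=O(\delta).$$

### 3.1 The Algorithm

Put $f_p=1+(\ell+1)\lambda g_p$. By (1) these are positive densities, and their average is $F_\theta^\lambda$.

> **Algorithm Order**
>
> 1. Independently, give each sample $x$ the label $p$ with probability $f_p(x)/\sum_jf_j(x)$.
> 2. Let block $p$ list the samples with label $p$, in their original order.
> 3. Concatenate the blocks in the order $\ell+1,\ell,\dots,1$.

A sample and its label have joint density $f_p(x)/(\ell+1)$. So the labels are uniform and independent of $\theta$. Given $\theta$ and the block sizes, the blocks are independent, and block $p$ consists of independent samples from $f_p$.

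**Proof of Theorem 4:** Let $\mathcal H_p$ be the experiment in which blocks $1,\dots,p$ are as above, and the remaining blocks are filled with independent samples from $U$. Then $\mathcal H_{\ell+1}$ is the real stream. The stream in $\mathcal H_p$ depends on $\theta$ only through $T_p$, and we take $\mathcal H_\ell$ as the synthetic stream. Fix the block sizes and the algorithm's coins.

For $p\le\ell$, let the *transcript* $\Pi_p$ list the states at all block boundaries, up to and including the moment when pass $p$ is about to enter block $p$. Let $\Pi_{\ell+1}$ list them for the whole computation.

The streams that produce a given transcript form a product over the blocks. The factor for block $j$ is the set of contents that lead from the recorded entry state to the recorded exit state in every completed reading of block $j$.

Let $e_p$ be the total variation distance between the laws of $(\theta,\Pi_p)$ under $\mathcal H_p$ and $\mathcal H_{p-1}$. We must bound $e_{\ell+1}$. Since $\Pi_1$ ends before block 1 is read, $e_1=0$.

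Let $p\ge2$, and let $A$ be the factor of $\Pi_p$ for block $p$. Write $P_\theta$ and $P_0$ for the laws of this block in $\mathcal H_p$ and $\mathcal H_{p-1}$. The two experiments differ in no other block, so the product structure gives
$$e_p=\mathbb E_{\mathcal H_{p-1}}\Delta,\qquad \Delta=\big(1-P_\theta(A)/P_0(A)\big)_+.$$

Within $\Pi_p$, the last reading of block $p$ occurs in pass $p-1$, immediately before block $p-1$. So $A$ is already determined by $\Pi_{p-1}$. Thus $\Delta$ is a function of $(\theta,\Pi_{p-1})$ with values in $[0,1]$, and
$$e_p\le e_{p-1}+\mathbb E_{\mathcal H_{p-2}}\Delta.\tag{2}$$

In $\mathcal H_{p-2}$, condition on $T_{p-2}$ and on the contents of all blocks other than $p$. Then $\theta$ has law $\mu(\cdot\mid T_{p-2})$, under which $g_p/w$ is $\tau$-invisible. Block $p$ is independent of $\theta$ and has law $P_0$.

The transcript $\Pi_{p-1}$ is now determined by the $p-1$ exit states of block $p$. So the possible sets $A$ partition the contents of that block into at most $2^{\ell s}$ parts. Each part is recognized in one pass with memory $\ell s$, by running the $p-1$ readings in parallel from their recorded entry states.

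Apply Theorem 7 to $g_p/w$, with $S=\ell s$, $\alpha=(\ell+1)\lambda w$, and $c\delta/\ell$ in place of $\delta$, for a small constant $c$. Its hypotheses follow from (1) if $c_0$ is small enough. The last term of (2) is then at most $\delta/(2\ell)$. Summing over $p$ gives $e_{\ell+1}\le\delta/2$. $\square$

## 4 Hiding an invisible signal

We now prove Theorem 7, in three parts. We first set aside the few samples that membership in $A$ strongly constrains. We then show that the other samples hardly change the likelihood of $\theta$. Finally we restore the samples that were set aside.

We may assume that $\Omega$ is finite. Indeed, the update maps generate a finite partition of $\Omega$. Averaging each $g_\theta$ over its cells preserves the hypotheses and every $P_\theta(A)$.

Vectors in this section are indexed by $\theta$, and their products and inequalities are entrywise. We write $\langle a,b\rangle_\mu=\mathbb E_\theta a_\theta b_\theta$, with norm $\|\cdot\|$, and $g(x)=(g_\theta(x))_\theta$. An operator and its adjoint have equal norms, so invisibility gives
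$$\int\langle h,g(x)\rangle_\mu^2\,dU(x)\le\tau^2\|h\|^2\quad\text{for every vector }h.\tag{3}$$

Sets with $P_0(A)<\delta2^{-S}$ contribute at most $\delta$ in total. Fix any other $A$, and let $Q=P_0(\cdot\mid A)$.

### 4.1 Forced steps

Let $v_i$ be the state of the algorithm recognizing $A$ after it reads $x_1,\dots,x_i$. Under $Q$, let $q_i$ be the conditional density of $x_i$ given $x_{<i}$. The value $q_i(x)$ is the acceptance probability after reading $x$, divided by the acceptance probability before reading it. So it depends on the past only through $v_{i-1}$.

Call step $i$ **forced** if $q_i(x_i)>8$, and **free** otherwise. Let $I_i$ be the indicator that step $i$ is free. Put $m=\lceil S/\delta^3\rceil$, so that $\alpha\sqrt m\le2\delta^2$.

**Lemma 8** *Under $Q$, there are more than $m$ forced steps with probability at most $\delta^2$.*

**Proof:** The function $y\ln y-y+1$ is nonnegative, and is at least $y$ for $y>8$. So the conditional probability that step $i$ is forced is at most $\int q_i\ln q_i\,dU$. By the chain rule for relative entropy, the expected number of forced steps is at most
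$$\ln(1/P_0(A))\le S+\ln(1/\delta)\le S/\delta.$$
Apply Markov's inequality. $\square$

For any vector $h$ determined by $x_{<i}$, (3) gives
$$\mathbb E_Q\big[I_i\langle h,g(x_i)\rangle_\mu^2\mid x_{<i}\big]\le8\tau^2\|h\|^2.\tag{4}$$

### 4.2 The likelihood of the free steps

The **record** $z_i$ consists of $v_i$ and the pairs $(j,x_j)$ for the forced steps $j\le i$. It is *short* if it has at most $m$ pairs.

The record $z_i$ and the indicator $I_i$ are functions of $(z_{i-1},x_i)$. Moreover, the law of $x_i$ given the past depends only on $z_{i-1}$. Hence, for every function $Z$ of $x_{<i}$,
$$\mathbb E_Q[Z\mid z_{i-1},x_i]=\mathbb E_Q[Z\mid z_{i-1}].\tag{5}$$

Define nonnegative vectors $\rho_i$ and $\bar\rho_i$, both functions of $z_i$, by $\rho_0=\bar\rho_0=\mathbf 1$ and
$$\xi_i=I_i\,\bar\rho_{i-1}\,g(x_i),\qquad \rho_i=\mathbb E_Q[\bar\rho_{i-1}+\alpha\xi_i\mid z_i].$$
The truncation $\bar\rho_i$ is zero if $z_i$ is not short or if $\|\rho_i\|>2$. Otherwise it is $\rho_i$ with all entries above $R^3$ replaced by zero. Thus $\|\xi_i\|\le2$ and $\|\rho_i\|\le3$. Induction using (5) and $\bar\rho_i\le\rho_i$ gives
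$$\rho_i\le\mathbb E_Q\Big[\prod_{j\le i}\big(\mathbf 1+\alpha I_jg(x_j)\big)\Bigm|z_i\Big],\tag{6}$$
$$\rho_i\le\mathbf 1+\alpha\,\mathbb E_Q\Big[\sum_{j\le i}\xi_j\Bigm|z_i\Big].\tag{7}$$

**Lemma 9** *Outside an event $\mathcal B$ with $Q(\mathcal B)=O(R^{-6})$, every $i$ with $z_i$ short satisfies*
$$\sum_{j\le i}\langle\rho_i,\xi_j\rangle_\mu\le4\sqrt m\,\|\rho_i\|.$$

**Proof:** We show that the increments $\xi_j$ are nearly orthogonal, and that few of them correlate with $\rho_i$.

For $j<i$, we have $\langle\xi_j,\xi_i\rangle_\mu=I_i\langle\xi_j\bar\rho_{i-1},g(x_i)\rangle_\mu$, where $\|\xi_j\bar\rho_{i-1}\|\le2R^3$. By (4), its absolute value exceeds $1/R$ with probability at most $32R^{-8}$. So, except with probability $O(R^{-6})$,
$$|\langle\xi_j,\xi_i\rangle_\mu|\le1/R\quad\text{for all }j\ne i.\tag{8}$$

Next fix an index $i$, a state $v$, and a set $D\subseteq\{1,\dots,i\}$ with $|D|\le m$. Let $h$ be the value of $\rho_i/\|\rho_i\|$ on the record $(v,(j,x_j)_{j\in D})$, or zero if this is undefined.

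Work temporarily under $P_0$, setting $\bar\rho_j=0$ on prefixes that have probability zero under $Q$. Condition on $(x_j)_{j\in D}$, which fixes $h$. For $j\notin D$, the sample $x_j$ still has law $U$ given all earlier samples. Since $\|h\bar\rho_{j-1}\|\le R^3$, (3) shows that
$$|\langle h\bar\rho_{j-1},g(x_j)\rangle_\mu|>1/R$$
has conditional probability at most $R^{-8}$. The probability that this happens for at least $m$ indices outside $D$ is at most $N^mR^{-8m}\le R^{-7m}$.

There are at most $2^SR^{m+1}$ triples $(i,v,D)$, and $Q\le2^SR\,P_0$. So the $Q$-probability that this happens for some triple is at most $4^SR^{2-6m}\le R^{-6}$.

Exclude both failure events, and take the triple given by the actual short record $z_i$. Forced steps have $\xi_j=0$. Hence the set $J$ of $j\le i$ with $|\langle h,\xi_j\rangle_\mu|>1/R$ has fewer than $m$ elements. By (8),
$$\sum_{j\le i}\langle h,\xi_j\rangle_\mu\le\frac NR+\Big\|\sum_{j\in J}\xi_j\Big\|\le1+\sqrt{4m+mN/R}\le4\sqrt m.\qquad\square$$

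**Lemma 10** $\ \mathbb E_Q\|\bar\rho_N-\mathbf 1\|^2=O(\delta^2)$.

**Proof:** Call $z_i$ *bad* if $Q(\mathcal B\mid z_i)>R^{-3}$. For each $i$, this has probability $O(R^{-3})$.

Suppose that $z_i$ is short and not bad. Take the inner product of (7) with $\rho_i\ge0$, using Lemma 9 outside $\mathcal B$ and $\|\xi_j\|\le2$ on $\mathcal B$. This gives
$$\|\rho_i\|\le1+4\alpha\sqrt m+2NR^{-3}=1+O(\delta^2)<2.$$
In particular, $\mathbb E_Q\|\bar\rho_N\|^2\le1+O(\delta^2)$.

Now follow the mass $\mathbb E_Q\langle\mathbf 1,\bar\rho_i\rangle_\mu$, which starts at 1. It changes in four ways.

1. Adding $\alpha\xi_i$ changes it by $O(\tau)$ per step, by (4).
2. Records that are not short remove at most $3\delta^2$ in total, by Lemma 8. Only the first such record on a path removes anything, since every later record reveals the earlier overflow and so has $\rho_i=0$.
3. Short records with $\|\rho_i\|>2$ are bad, so they remove $O(R^{-3})$ per step.
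4. Entries above $R^3$ remove at most $\|\rho_i\|^2/R^3\le9R^{-3}$ per step.

Since $NR^{-3}\le\delta^2$, we get $\mathbb E_Q\langle\mathbf 1,\bar\rho_N\rangle_\mu\ge1-O(\delta^2)$. Expanding the square proves the lemma. $\square$

### 4.3 Restoring the forced steps

**Proof of Theorem 7:** Let $Y=\prod_{j\text{ forced}}(\mathbf 1+\alpha g(x_j))$, which is a function of $z_N$. By (6),
$$\frac{P_\theta(A)}{P_0(A)}=\mathbb E_Q\prod_{j\le N}\big(1+\alpha g_\theta(x_j)\big)\ge\mathbb E_Q(\bar\rho_NY)_\theta.$$
For $a,b\ge0$ we have $(1-ab)_+\le(1-a)_++(1-b)_+$. With Lemma 10, this yields
$$\mathbb E_\theta\Big(1-\frac{P_\theta(A)}{P_0(A)}\Big)_+\le O(\delta)+\mathbb E_Q\mathbb E_\theta(1-Y_\theta)_+.\tag{9}$$

Let $\mathcal C$ be the event that $|\langle g(x_i),g(x_j)\rangle_\mu|>1/R$ for some $i\ne j$. It does not depend on $A$, and (3) gives $P_0(\mathcal C)\le N^2R^2\tau^2\le\delta$.

Outside $\mathcal C$, if $z_N$ is short, then $\|\sum_{j\text{ forced}}g(x_j)\|^2\le2m$. Using $1-Y_\theta\le-\ln Y_\theta$, and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we then obtain
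$$\mathbb E_\theta(1-Y_\theta)_+\le\alpha\sqrt{2m}+\alpha^2m=O(\delta^2).$$
By Lemma 8, the right side of (9) is therefore at most $O(\delta)+P_0(\mathcal C\mid A)$. Multiply by $P_0(A)$ and sum over $A$. $\square$

## 5 Learning mixtures of corner rectangles

Let $\chi_i(x)=1$ if $x_i<1/2$, and $\chi_i(x)=-1$ otherwise. For $B\subseteq\{1,\dots,d\}$, put $\chi_B=\prod_{i\in B}\chi_i$ and $\hat F(B)=\langle F,\chi_B\rangle$. The uniform density on the corner rectangle whose short sides are indexed by $J$ is $u_J=\sum_{B\subseteq J}\chi_B$. For a mixture $F=\sum_J\pi_Ju_J\le w$, we thus have
$$\hat F(B)=\sum_{J\supseteq B}\pi_J,\qquad \sum_B\hat F(B)=\sum_J\pi_J2^{|J|}\le w.\tag{10}$$
The last sum is the value of $F$ near the origin.

### 5.1 The Algorithm

Set
$$\eta=\frac{\epsilon^2}{4w},\qquad h=\max\big(16,\lceil\log_2(w/\eta)\rceil\big),\qquad L=\big\lceil\sqrt{\log_2h}\,\big\rceil,\qquad K=2^{h/L}.$$
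To *query* $B$ is to obtain, once, an estimate $\tilde F(B)$ of $\hat F(B)$ with tolerance $\eta$. The set is **kept** if $\tilde F(B)\ge2\eta$. A kept set has $\hat F(B)\ge\eta$ and $\hat F(B)/\tilde F(B)\in[1/2,3/2]$. By (10), there are at most $w/\eta\le2^h$ kept sets, each of size at most $h$.

A set $A$ disjoint from a kept set $S$ is a **companion** of $S$ if $|A|\le h/L^2$, the set $S\cup A$ is kept, and $\tilde F(S\cup A)\ge\tilde F(S)/(3K)$.

> **Algorithm Grow**
>
> 1. In the first round, query the empty set and all singletons.
> 2. In each later round, query all unions of two kept sets. Also query all subsets of $S\cup A_1\cup\dots\cup A_{2L}$, for every kept $S$ and all companions $A_1,\dots,A_{2L}$ of $S$, with repetitions allowed.
> 3. Return $G=\sum_{B\text{ kept}}\tilde F(B)\chi_B$.

**Lemma 11** ***Grow** makes $d+2^{O(h)}$ queries per round. After $O(\log h/\log\log h)$ rounds, $\|G-F\|_1\le\epsilon$.*

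**Proof:** The number of subsets of $J$ of size at most $h/L^2$ is at most
$$(2L)^{h/L^2}\big(1+1/(2L)\big)^{|J|}\le K2^{|J|/L}.$$
Let $S$ be kept, and sum over all $A$ disjoint from $S$ with $|A|\le h/L^2$. By (10) and Jensen's inequality,
$$\sum_A\hat F(S\cup A)\le K\sum_{J\supseteq S}\pi_J2^{|J|/L}\le K\hat F(S)\Big(\frac w{\hat F(S)}\Big)^{1/L}\le K^2\hat F(S).$$
Each companion has $\hat F(S\cup A)\ge\hat F(S)/(9K)$, so $S$ has at most $9K^3$ companions. A later round therefore makes at most $4^h+2^h(9K^3)^{2L}4^h=2^{O(h)}$ queries.

Now fix $B$ with $\hat F(B)\ge3\eta$. Then $|B|\le h$, and every subset of $B$ is kept once it is queried. Let $f(r)$ be the minimum of $\hat F(S)$ over $S\subseteq B$ with $|S|\le r$. This function is nonincreasing, with values in $[2^{-h},1]$.

Suppose that all subsets of $B$ of size at most $2r$ have been queried. After two rounds this holds with $r=1$. Unions of two kept sets always let us replace $r$ by $2r$ in the next round. While $r<h$, there are three cases.

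*Case 1:* $r>h/L^2$. This occurs in $O(\log L)$ rounds.

*Case 2:* $r\le h/L^2$ and $f(2r)<f(r)/K$. This occurs in at most $L$ rounds, since $K^L=2^h$.

*Case 3:* $r\le h/L^2$ and $f(2r)\ge f(r)/K$. Let $S$ attain $f(r)$. Every $A\subseteq B\setminus S$ with $|A|\le r$ is a companion of $S$. So we may replace $r$ by $Lr$. This occurs in $O(\log h/\log L)$ rounds.

Thus every such $B$ is kept within $O(L+\log h/\log L)=O(\log h/\log\log h)$ rounds. Parseval's identity and (10) then give $\|G-F\|_2^2\le(w/\eta)\eta^2+3\eta w=\epsilon^2$. $\square$

### 5.2 Mixtures that need many passes

Fix integers $\ell\ge1$ and $C\ge2$. Set
$$b=C^{\ell+1},\qquad d=b^b,\qquad m_p=d^{1/C^p}\quad(0\le p\le\ell+1).$$
These are integers, and $m_{\ell+1}=b$. Put $r_0=0$ and $r_p=C^p$ for $p\ge1$. For $1\le j\le b$, let $p(j)$ be the index $p$ with $r_{p-1}<j\le r_p$. Define
$$a_j=\prod_{i=1}^j\frac1{2m_{p(i)}}\qquad(0\le j\le b).$$
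Since $m_p^{r_p}=d$ for $p\ge1$, we have $a_b\ge2^{-b}d^{-(\ell+1)}\ge d^{-(\ell+2)}$.

Let $\theta$ be a uniformly random sequence $\{1,\dots,d\}=V_0\supset V_1\supset\dots\supset V_{\ell+1}$ with $|V_p|=m_p$. Put $T_p=(V_0,\dots,V_p)$ and
$$g_p=\sum_{B\subseteq V_p,\ r_{p-1}<|B|\le r_p}a_{|B|}\chi_B,\qquad F_\theta=1+\sum_{p=1}^{\ell+1}g_p.$$

**Lemma 12** *Every dilution of $F_\theta$ is a mixture of at most $(\ell+1)d+1$ corner rectangles, with density at most 2. The $g_p$ form a $(1,d^{-C/4})$-chain.*

**Proof:** Since the $V_p$ are nested, the support of $\hat F_\theta$ is closed under taking subsets. It has at most $1+\sum_{p\ge1}m_p^{r_p}=(\ell+1)d+1$ members, including the empty set.

A member $J$ of size $j$ has at most $m_{p(j+1)}\cdots m_{p(j+i)}$ supersets of size $j+i$ in the support. Their coefficients sum to at most $2^{-i}a_j$. Hence
$$\sum_{B\supsetneq J}\hat F_\theta(B)\le\hat F_\theta(J).$$
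Möbius inversion gives $F_\theta=\sum_J\pi_Ju_J$, with $\pi_J=\sum_{B\supseteq J}(-1)^{|B\setminus J|}\hat F_\theta(B)$. These weights are therefore nonnegative. They vanish outside the support and sum to 1. Dilution only moves weight to $J=\emptyset$. The inequality for $J=\emptyset$ also gives $\sum_p|g_p|\le1$.

Let $p\ge2$. Given $T_{p-2}$, the set $V_p$ is a uniform subset of $V_{p-2}$ of size $m_p$. It contains a fixed $B$ with $|B|>r_{p-1}$ with probability at most
$$(m_p/m_{p-2})^{r_{p-1}}=d^{1/C-C}\le d^{-C/2}.$$
By Cauchy-Schwarz, $\langle g_p,\phi\rangle^2$ is at most the sum of $\hat\phi(B)^2$ over such $B\subseteq V_p$. By Bessel's inequality, its conditional expectation is at most $d^{-C/2}\|\phi\|_2^2$. $\square$

Let $\mathcal N_{\ell,C}$ be the class of all dilutions of the $F_\theta$. As a class of mixtures, it has size $n=(\ell+2)d+3\le d^2$.

**Lemma 13** *For all $\kappa,\gamma>0$ there are constants $\kappa_1,\kappa_2\ge2$ with the following property. If $\epsilon=d^{-\kappa_1\ell}$ and $C\ge\kappa_2\ell$, then no $\ell$ pass algorithm with $N\le(n/\epsilon)^\kappa$ and $s\le n^\kappa\epsilon^{-2+\gamma}$ learns $\mathcal N_{\ell,C}$ to error $\epsilon$ with probability $2/3$.*

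**Proof:** Take $\lambda=3\epsilon/a_b$. Then
$$\lambda^2s\le9d^{\,2\ell+4+2\kappa-\gamma\kappa_1\ell},\qquad N\le d^{\kappa(\kappa_1+2)\ell}.$$
Note that $d\ge2^\ell$. Choosing first $\kappa_1$ and then $\kappa_2$ large, we get $\lambda\le1$, and (1) holds with $w=1$, $\tau=d^{-C/4}$ and $\delta=1/10$.

The only set of size $b$ at which $F_\theta^\lambda$ has a nonzero coefficient is $V_{\ell+1}$, and that coefficient is $3\epsilon$. So an output with error $\epsilon$ identifies $V_{\ell+1}$. On the synthetic stream, $V_{\ell+1}$ remains a uniform subset of $V_\ell$ of size $b$, and is identified with probability at most $1/2$. By Theorem 4, the success probability on the real stream is at most $1/2+1/20$. $\square$

**Proof of Theorem 2:** The upper bound follows from Lemma 11 and Theorem 5, since $h=O(\log(n/\epsilon))$.

For the lower bound, apply Lemma 13 for each $\ell\ge2$, with $C=\lceil\kappa_2\ell\rceil$. More than $\ell$ passes are needed, while
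$$\log\log(n/\epsilon)=\Theta(\log b)=\Theta(\ell\log\ell).\qquad\square$$

**Proof of Theorem 3:** Fix $\ell$. The classes $\mathcal N_{\ell,C}$ for $C\ge2$ form a regular family, which fails (a) by Lemma 13. By Theorem 1, it remains to learn this family in $\ell+1$ rounds.

Use tolerance $t=\epsilon a_b/4$, which is at least $1/\mathrm{poly}(n/\epsilon)$ for fixed $\ell$. In round 1, query the singletons. The largest answer, divided by $a_1$, estimates $\lambda$ to within $\epsilon/4$. If this estimate is at most $3\epsilon/4$, return the uniform density.

Otherwise $\lambda>\epsilon/2$, so every nonzero coefficient exceeds $2t$ and can be told from zero. In round $p$, query the subsets of $V_{p-1}$ of size $r_{p-1}+1$. There are at most $d^2$ of them, and for $p=1$ they are the singletons already queried. The union of those with nonzero coefficient is $V_p$. After $\ell+1$ rounds we know $\theta$, and hence the density to within $\epsilon/4$. $\square$

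## A Proof of Theorem 5 in Section 2.1

We simulate each round by one pass. Let $\eta=t/(16q)$, and let $\phi_1,\dots,\phi_q$ be the queries of the current round. Call two net elements $G,G'$ *far* if $|\langle G-G',\phi_i\rangle|>t/2$ for some $i$.

Let $\psi=q^{-1}\sum_i\pm\phi_i$, with independent random signs. A far pair satisfies $|\langle G-G',\psi\rangle|>8\eta$ with probability at least $1/2$, as one sees by flipping the sign at a witnessing index. So there are $r=\lceil2\log_2M\rceil$ such functions that together separate all far pairs in this way. Take the first such choice.

During the pass, round the values of each $\psi$ to multiples of $\eta$ and sum them exactly. This takes $O(r\log N)$ bits, and the sums do not depend on the order. Then select the first net element $G$ whose $r$ means agree with the resulting averages to within $2\eta$, or any element if there is none. Answer the queries with $\langle G,\phi_i\rangle$, and retain only the index of $G$.

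Suppose that all the averages are within $\eta$ of the true means. The net element $G^*$ nearest to $F$ then qualifies, so $G$ and $G^*$ differ by at most $4\eta$ on every $\psi$. They are therefore not far, and each answer has error at most $t/2+\eta\le t$.

For fixed coins, at most $\ell M^\ell r$ functions $\psi$ can arise. By Hoeffding's inequality, the stated $N$ makes all their averages accurate with probability $1-\delta$.

For a fixed sample, our answers are a function of the queries alone. Replacing any invalid answer by the exact one gives a valid oracle, and with probability $1-\delta$ no replacement occurs. The success probability is thus at least $\beta-\delta$. $\square$

**Remark:** If the stream is in random order, the rounds can use $\ell$ consecutive segments of $N$ samples each. The same argument then gives a one pass algorithm with the same memory bound.
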